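# The Canonical Hidden Confounder of a Continuous Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensitivity analysis limits the strength of hidden confounding and leaves its form open. For a binary treatment, the form can nonetheless be taken as known: everything allowed by the Marginal Sensitivity Model is produced by one confounder, a noisy copy of the treatment. We ask which infinitesimal sensitivity models for continuous treatments have such a *canonical confounder*, and we classify them among the nondegenerate convex models of at most second order. The δMSM of Marmarelis et al. has none. It acquires one under the upper half of a curvature bound that its authors adopted to simplify a Taylor expansion. The resulting model contains every other second-order submodel that has one, and its confounder is the dose plus Laplace noise. We obtain sharp ignorance intervals in closed form, attained at all doses simultaneously. For a small violation factor Γ and bounded outcomes, existing intervals have width of order log Γ. Ours have width $O(\log^2\Gamma)$ at the mean dose, and at every dose if the untreated are unconfounded.

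## 1 INTRODUCTION

An observational study must answer for the variables that it failed to record. The usual response is to cap their influence on treatment and report every effect that remains possible. The analyst then seems to face an enormous search, since the missing variable could have any dimension and any distribution.

For a binary treatment $T$ the search is unnecessary. The Marginal Sensitivity Model (MSM) of Tan [2006] says that the laws $Q_0,Q_1$ of a potential outcome in the two arms differ by at most a factor $\Gamma>1$. Let $Z$ be a copy of $T$, flipped with probability $1/(1+\Gamma)$. Drawing the potential outcome from $(\Gamma Q_z-Q_{1-z})/(\Gamma-1)$ when $Z=z$ reproduces both laws. One confounder, whose joint law with the treatment is known, accounts for the whole model.

Marmarelis et al. [2022, 2023] designed the infinitesimal MSM (δMSM) as the counterpart of the MSM on a continuum of doses. We ask whether this property survives. *Which infinitesimal sensitivity models are generated by one known hidden confounder?*

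### 1.1 RELATED WORKS.

Sharp bounds are known for the binary MSM [Dorn and Guo, 2023] and for continuous models that bound a density ratio directly [Jesson et al., 2022, Frauen et al., 2023]. Dalal and Tchetgen Tchetgen [2025] bound dose responses one pair of doses at a time, in a family of models that includes a latent-variable δMSM. Zhang [2025] treats average derivative effects in that model and remarks on the difficulty of exhibiting a confounder that attains the bounds. Kim et al. [2018] and Zhang [2026] place Lipschitz conditions on counterfactual means.

Our question concerns greatest elements in the order of Blackwell [1953], and its nearest relatives are in privacy. Formally, the δMSM is metric differential privacy [Chatzikokolakis et al., 2013]. The binary construction above is the reduction to randomized response of Kairouz et al. [2015]. The closest result is due to Gupte and Sundararajan [2010], who characterized post-processings of the geometric mechanism by a three-term inequality. Our Laplace representation is the continuous analogue of theirs. Brenner and Nissim [2010] proved related impossibility results, and Plávala [2016] showed that all measurements on a state space are compatible only if it is a simplex. We know of no earlier classification for differential constraints.

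### 1.2 CONTRIBUTIONS.

We define second-order sensitivity models (§1.4) and determine exactly which have a canonical confounder (§2, Theorem 1). The main work is the necessity proof (§B). For the largest such model we find the identified set of the entire dose-response curve (§3, Theorem 3). We then show where its width becomes quadratic in $\log\Gamma$ (§3.1, §3.2) and work two examples (§4).

### 1.3 POTENTIAL OUTCOMES.

The dose $T\in[0,1]$ has a positive nominal propensity $p(\tau)$. Let $Q^t_\tau$ be the law of the real potential outcome $Y_t$ given $T=\tau$, jointly measurable in $(t,\tau)$. We call these laws the *counterfactuals*. The data supply $p$ and the diagonal $P_t\triangleq Q^t_t$, whose mean $\mu_t$ we assume to exist. The target is

$$\theta_t\triangleq\mathbb E[Y_t]=\int_0^1\!\!\int y\,Q^t_\tau(\mathrm dy)\,p(\tau)\,\mathrm d\tau.\tag{1}$$

**On notation.** Everything is conditional on covariates $X=x$, which we omit. We write $\ell\triangleq\log\Gamma>0$. A *kernel* is a family $Q=(Q_\tau)_{\tau\in[0,1]}$ of probability measures, and $Qk$ is the function $\tau\mapsto\int k\,\mathrm dQ_\tau$.

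**Propensities.** The ratio $\Lambda=p(\tau|y_t)/p(\tau)$ of complete to nominal propensity is the density of $Q^t_\tau$ with respect to the law of $Y_t$. Its relative slope and curvature are

$$\gamma\triangleq\partial_\tau\Lambda/\Lambda,\qquad \kappa\triangleq\partial_\tau^2\Lambda/\Lambda=\dot\gamma+\gamma^2 .$$

**Definition 1** (The δMSM; Marmarelis et al., 2022). The slope satisfies $|\gamma|\le\ell$.

### 1.4 TOWARDS SECOND-ORDER SENSITIVITY.

The Taylor expansion of Marmarelis et al. also involves $\kappa$. To control it they add a "second-order simplification", $|\kappa|\Lambda\le\gamma^2\Lambda+\varepsilon$. At $\varepsilon=0$ this implies

$$|\gamma|\le\ell,\qquad\kappa\le\ell^2.\tag{2}$$

Since $\Lambda\ge1/\Gamma$, a positive $\varepsilon$ gives Equation 2 with $\ell^2$ enlarged to $\ell^2+\varepsilon\Gamma$.

Equation 2 is one way to confine $(\gamma,\kappa)$ to a planar region, and we shall consider the alternatives together. Merging outcome values averages their pairs $(\gamma,\kappa)$, so the region should be convex. It should also allow all sufficiently small smooth departures from ignorability.

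**Definition 2** (Second-order Model). A *model* is a closed convex set $K\subset[-\ell,\ell]\times\mathbb R$ with the origin in its interior. Let $K^\circ$ be the compact set of operators $L=1-\alpha\partial_\tau-\beta\partial_\tau^2$ for which $\alpha\gamma+\beta\kappa\le1$ on $K$. Let $\mathcal C_K$ be the cone of continuous $f$ on $[0,1]$ such that $Lf\ge0$, as a distribution on $(0,1)$, for every $L\in K^\circ$. A kernel $Q$ *obeys* $K$ if $Q1_A\in\mathcal C_K$ for every measurable $A$.

For smooth positive $f$, membership in $\mathcal C_K$ says that $(f'/f,f''/f)\in K$. The weak form also accommodates kinks. Every $f\in\mathcal C_K$ satisfies $0\le f(\tau)\le\Gamma^{|\tau-s|}f(s)$. The cone is closed under mixtures and uniform limits, so $Qk\in\mathcal C_K$ whenever $Q$ obeys $K$ and $k\ge0$ is bounded. Bernoulli outcomes correspond to

$$\mathcal E_K\triangleq\{f: f\in\mathcal C_K,\ 1-f\in\mathcal C_K\}.$$

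The δMSM is the full strip. We denote the region in Equation 2 by $K_\Gamma$.

**Definition 3** (Canonical Confounder). A kernel $H$, on any measurable space, is *canonical* for $K$ if it obeys $K$ and every kernel $Q$ on $\mathbb R$ that obeys $K$ can be written as

$$Q_\tau=\int M(\cdot\,|z)\,H_\tau(\mathrm dz)\tag{3}$$

for some Markov kernel $M$.

Here $H_\tau$ is the law of the confounder among those who received dose $\tau$. Every mixture in Equation 3 obeys $K$, so a canonical confounder describes its model exactly.

## 2 THE FRAMEWORK

The classification concerns all models. The ignorance intervals will use the following assumptions, the second only in §3.2.

**Assumption 1** (Bounded Slope and Curvature). Each $Q^t$ obeys $K_\Gamma$.

**Assumption 2** (The Anchor; Marmarelis et al., 2022). Each $Q^t_0$ equals the law of $Y_t$.

### 2.1 BUILDING A CONFOUNDER FROM A GREEN'S FUNCTION.

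Consider a strip cut by a single line,

$$\begin{gathered}K=\{-b\le\gamma\le a,\ \ \kappa\le c+d\gamma\},\\ 0<a,b\le\ell,\qquad c>0,\qquad c+da\le a^2,\qquad c-db\le b^2.\end{gathered}\tag{4}$$

Its cone consists of the $f$ with $-bf\le f'\le af$ and $f''\le cf+df'$.

Let $\nu_-<0<\nu_+$ be the roots of $\nu^2=c+d\nu$. The last two conditions in Equation 4 say that $a\ge\nu_+$ and $-b\le\nu_-$. Let $\phi,\psi$ solve $u''=cu+du'$ with

$$\phi(0)=1,\quad\phi'(0)=a,\qquad\psi(1)=1,\quad\psi'(1)=-b.$$

Their logarithmic derivatives solve $\dot\nu=-(\nu-\nu_+)(\nu-\nu_-)$. Hence both functions are positive on $[0,1]$, with $\phi'/\phi\in[\nu_+,a]$ and $\psi'/\psi\in[-b,\nu_-]$. Put $\omega\triangleq\phi'/\phi-\psi'/\psi>0$, and for $z\in[0,1]$ define

$$g(\tau,z)\triangleq\min\Big\{\frac{\phi(\tau)}{\phi(z)},\frac{\psi(\tau)}{\psi(z)}\Big\},\qquad H_\tau(\mathrm dz)\triangleq\frac{g(\tau,z)}{\omega(z)}\,\big(c\,\mathrm dz+a\,\delta_0+b\,\delta_1\big).\tag{5}$$

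The function $g(\cdot,z)$ follows $\phi$ to the left of $z$ and $\psi$ to the right. Thus $(c+d\partial_\tau-\partial_\tau^2)g(\cdot,z)=\omega(z)\delta_z$ on $(0,1)$, and $g(\cdot,z)\in\mathcal C_K$. Moreover $ag-\partial_\tau g$ vanishes at $\tau=0$ unless $z=0$, when it equals $\omega(0)$. Likewise $bg+\partial_\tau g$ vanishes at $\tau=1$ unless $z=1$, when it equals $\omega(1)$. For bounded $k$, it follows that $f=Hk$ has a Lipschitz derivative and solves

$$f+\frac{df'-f''}{c}=k\ \text{ a.e.},\qquad f(0)-\frac{f'(0)}a=k(0),\qquad f(1)+\frac{f'(1)}b=k(1).\tag{6}$$

The solution is unique, since a difference of two solutions is a multiple of both the increasing $\phi$ and the decreasing $\psi$. Taking $k=1$ shows that $H$ is a kernel, and it obeys $K$.

Now let $f\in\mathcal E_K$. Then $0\le cf+df'-f''\le c$, so $f'$ is Lipschitz and Equation 6 defines a function $k$ with $Hk=f$. The constraints on $f$ give $k\ge0$, and those on $1-f$ give $k\le1$. This is Equation 3 for Bernoulli outcomes. Applying it to distribution functions gives the general case (§A).

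### 2.2 THE ONLY SUCH MODELS.

**The findings.** The construction above exhausts the possibilities. Necessity is proved in §B.

**Theorem 1** (Classification). *A model $K$ has a canonical confounder if and only if it has the form in Equation 4. Every such model lies inside $K_\Gamma$. The model $K_\Gamma$ has the canonical confounder*

$$Z=\min\{1,\max\{0,\ T+\xi/\log\Gamma\}\},\tag{7}$$

*where $\xi$ is standard Laplace and independent of $T$.*

The inclusion holds because $c+d\gamma\le\ell^2$ at both ends of $[-b,a]$. For $K_\Gamma$, Equation 5 becomes $H_\tau(\mathrm dz)=\tfrac12\Gamma^{-|\tau-z|}(\ell\,\mathrm dz+\delta_0+\delta_1)$, which is Equation 7.

In particular, the δMSM alone has no canonical confounder, and neither does any model with a two-sided curvature bound. The δMSM with $\kappa\le c$ has one exactly when $c\le\log^2\Gamma$. The constant that arose from simplifying a Taylor expansion is the critical one.

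**Interpretation.** Read in the causal direction, Equation 7 says that

$$p(\tau|z)\propto p(\tau)\,\Gamma^{-|\tau-z|}.$$

Each individual has a hidden preferred dose $Z$, and assignment leans towards it. Nature need not work this way, but it might as well.

**Corollary 2** (Equivalent Descriptions). *For given counterfactuals, the following are equivalent.*

1. *Assumption 1 holds.*
2. *They arise from some confounder $U$ with $(Y_t)_t\perp\!\!\!\perp T\mid U$ for which every $\tau\mapsto\log[p(\tau|u)/p(\tau)]$ is concave and $\ell$-Lipschitz.*
3. *They arise from $Y_t=F(t,Z,V)$ for a measurable $F$, with $Z$ as in Equation 7 and $V$ uniform and independent of $(T,Z)$.*

The second description covers familiar assignment mechanisms. In the dose model of Rosenbaum [1989], $p(\tau|u)\propto p_0(\tau)e^{u\tau}$ with $u$ in an interval of length $\ell$. The log ratio has derivative $u-\mathbb E[U|T=\tau]$ and second derivative $-\mathrm{Var}(U|T=\tau)$. Assumption 1 is therefore automatic for such exponential tilts.

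## 3 COMPUTING THE IGNORANCE INTERVALS

From here on, $H$ is the kernel of Equation 7. The marginal law of $Z$ has density

$$R_t(z)\triangleq\int_0^1\Gamma^{|t-z|-|\tau-z|}\,p(\tau)\,\mathrm d\tau\tag{8}$$

with respect to $H_t$. These importance weights are known exactly. Substituting Equation 3 into Equation 1 gives

$$\theta_t=\mathbb E[\,Y R_t(Z)\mid T=t\,].\tag{9}$$

Given $T=t$, we know that $Y\sim P_t$ and $Z\sim H_t$. Only their coupling is unknown, and it may be chosen freely at each dose. By the rearrangement inequality [Hardy et al., 1952], the mean of a product is largest when the factors are sorted alike and smallest when they are sorted oppositely. An explicit model attaining the bounds is in §A.

**Theorem 3** (The Sharp Band). *Let $q_t$ be the quantile function of $P_t$, and $r_t$ that of $R_t(Z)$ under $H_t$. Put*

$$\underline\theta_t=\int_0^1q_t(v)\,r_t(1-v)\,\mathrm dv,\qquad\overline\theta_t=\int_0^1q_t(v)\,r_t(v)\,\mathrm dv.$$

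*The dose-response curves compatible with the data and Assumption 1 are exactly the measurable functions with $\underline\theta_t\le\theta_t\le\overline\theta_t$ for all $t$. Each arises from the single confounder $Z$.*

Subtracting endpoints therefore gives sharp bounds on contrasts. Computation amounts to two sorts and an inner product, with no trust weights and no Taylor remainder.

Each integrand in Equation 8 is nonincreasing in $z$ up to $t$ and nondecreasing afterwards, so $R_t$ is too. The upper bound at dose $t$ thus gives the lowest outcomes to those whose preferred dose is near $t$.

### 3.1 THE WAIST OF THE BAND.

Under Assumption 1, the counterfactual mean $\mathbb E[Y_t|T=\tau]$ can tilt in $\tau$ at order $\ell$, but it can bend only at order $\ell^2$. A tilt averages out at the mean dose $\bar t\triangleq\mathbb E[T]$. Let $D_t$ be the mean absolute deviation of $P_t$ about its median.

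**Proposition 4** (The Waist). *Suppose that outcomes lie in $[0,1]$ and $0<t<1$. Both $\overline\theta_t-\mu_t$ and $\mu_t-\underline\theta_t$ are within $\frac12\ell^2\,\mathbb E[(T-t)^2]$ of*

$$\ell\,D_t\,|t-\bar t|.$$

*At $t=\bar t$ the width is at most $e^{\ell^2/8}-1$, whatever the propensity. If $y_-,y_+$ are the endpoints of the support of $P_{\bar t}$, then*

$$\lim_{\ell\to0}\ \ell^{-2}\,(\overline\theta_{\bar t}-\underline\theta_{\bar t})=\tfrac12\,\mathrm{Var}(T)\,(y_+-y_-).$$

With covariates restored, this concerns the policy that gives everyone the usual dose $\mathbb E[T|X]$. Its value is identified up to second order in $\log\Gamma$.

### 3.2 ADDING THE ANCHOR.

Assumption 2 removes the tilt at every dose. Define

$$A(z)\triangleq\frac{\mathbb E\sinh(\ell(T-z)_+)}{\mathbb E\sinh(\ell T)},\qquad\rho_t(z)\triangleq\ell\,\big[A(z)\sinh(\ell t)-\sinh(\ell(t-z)_+)\big].$$

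Let $\rho^+$ and $\rho^-$ be the integrals over $[0,1]$ of the positive and negative parts of $\rho_t$.

**Proposition 5** (Anchored Intervals). *Under Assumptions 1 & 2, with outcomes in $[0,1]$,*

$$-(1-\theta_t)\rho^+-\theta_t\rho^-\ \le\ \theta_t-\mu_t\ \le\ \theta_t\rho^++(1-\theta_t)\rho^-.\tag{10}$$

*In particular, for every propensity and every dose,*

$$|\theta_t-\mu_t|\le\tfrac12\,\ell\sinh(\ell t).$$

*For Bernoulli outcomes, every solution of Equation 10 in $[\Gamma-1,\,2-\Gamma]$ is attained. Hence Equation 10 is sharp when $0<\mu_t<1$ and $\Gamma$ is sufficiently close to one.*

The weights of Marmarelis et al. range over $1\pm\Theta(\ell)$, so their intervals have width of order $\ell$ for nondegenerate outcomes. By Proposition 5 and §1.4, their own three assumptions already confine the bias to $O(\ell^2+\varepsilon)$. Both propositions are proved in §C.

## 4 TWO WORKED EXAMPLES

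**The mean dose.** Let $T$ be uniform, $t=\frac12$, and $P_t$ a fair coin. The weight $R_t$ takes its maximum $\sinh(\ell/2)/(\ell/2)$ at $z\in\{0,1\}$. These two points have $H_t$-mass $\Gamma^{-1/2}$, which is at least one half for $\Gamma\le4$. In that range, Theorem 3 gives the width $\sinh(\ell/2)/(\ell/2)-1$.

For comparison, the pairwise approach of Dalal and Tchetgen Tchetgen [2025] confines $\mathbb E[Y_t|T=\tau]$ between $\frac12\Gamma^{-|\tau-t|}$ and $1-\frac12\Gamma^{-|\tau-t|}$. Averaging gives the width $1-(1-e^{-\ell/2})/(\ell/2)$.

| $\Gamma$ | 1.25 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Pairwise bounds | 0.054 | 0.095 | 0.155 | 0.279 |
| Theorem 3 | 0.002 | 0.007 | 0.020 | 0.082 |

*Table 1. Interval widths. The first row uses only the slope bound. Both rows are valid for exponential tilts.*

**A spurious J shape.** Suppose that treatment has no effect on a nonnegative outcome. Then the observed curve $\mu$ is a nonnegative mixture of the functions $\Gamma^{-|\tau-z|}$. Each is the minimum of two exponentials with rates $\pm\ell$, so

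$$\varrho\triangleq\frac{\mu_{t-\Delta}+\mu_{t+\Delta}}{2\mu_t}\le\cosh(\ell\Delta).$$

Equality holds for a rare event with $\mu_\tau\propto\cosh(\ell(\tau-t))$. Explaining away a dip $\varrho>1$ therefore requires $\Gamma^\Delta\ge\varrho+\sqrt{\varrho^2-1}$. For $\varrho=1.1$ this threshold is about $1.56$. Under the δMSM alone, the kinked curve $\mu_\tau\propto\Gamma^{|\tau-t|}$ produces the same dip with $\Gamma^\Delta=1.1$.

## 5 DISCUSSION

The curvature bound is a substantive statement about hidden confounding. It fixes a confounder that can stand in for all others, and it changes the order of the resulting ignorance.

**Ethical implications.** Our intervals are narrower than the first-order ones because of an assumption that the data cannot test. It excludes sharp selection towards both extremes of the dose, as when the frail both abstain and overconsume. Where that is plausible, the first-order bounds should be reported as well.

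**Future work.** The classification covers scalar doses and constraints of order at most two. The anchored intervals are valid for all bounded outcomes, but we have proved them sharp only in the Bernoulli case stated. We have not addressed estimation.

## 6 CONCLUSION

Among second-order refinements of the δMSM, a canonical confounder exists only for a strip cut by one sufficiently low line. The largest such model is $\dot\gamma+\gamma^2\le\log^2\Gamma$, and its confounder is the dose plus Laplace noise. In that model, identifying the whole dose-response curve reduces to a rearrangement.

## A ADDITIONAL DERIVATIONS

**Sufficiency in Theorem 1.** Let $Q$ obey a model of the form in Equation 4. For rational $y$, let $k_y$ be the function that Equation 6 assigns to $Q1_{(-\infty,y]}\in\mathcal E_K$. Differences of these functions correspond to intervals, so $k_y(z)$ is nondecreasing in $y$ for $H_0$-almost every $z$. Since $\int k_y\,\mathrm dH_0=Q_0((-\infty,y])$, its limits at $\mp\infty$ are almost surely $0$ and $1$.

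Off the exceptional set, define $M((-\infty,y]\,|z)=\inf_{y'>y}k_{y'}(z)$ over rational $y'$. On that set use any fixed law. The measures $H_\tau$ are mutually equivalent, so monotone convergence gives Equation 3. The derivatives in Equation 6 are limits of difference quotients. Hence a measurable family $Q^t$ yields kernels $M_t$ that are jointly measurable in $(t,z)$.

**Proof of Corollary 2.** For $1\Rightarrow3$, let $F(t,z,\cdot)$ be the quantile function of $M_t(\cdot|z)$. For $3\Rightarrow2$, take $U=Z$, whose log ratio is $-\ell|\tau-z|$ plus a constant.

For $2\Rightarrow1$, let $f=e^\varphi$ with $\varphi$ concave and $\ell$-Lipschitz. Then $|f'|\le\ell f$, and $f''=f\varphi''+(\varphi')^2f\le\ell^2f$ as measures. Thus $f\in\mathcal C_{K_\Gamma}$. The function

$$Q^t_\tau(B)=\mathbb E\big[\mathbb P(Y_t\in B\,|\,U)\,p(\tau|U)/p(\tau)\big]$$

is a mixture of such $f$. ∎

**Attainment in Theorem 3.** Let $V,V'$ be independent uniform variables, independent of $(T,Z)$. Form the randomized rank

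$$W_t=H_t\{z:R_t(z)<R_t(Z)\}+V\,H_t\{z:R_t(z)=R_t(Z)\}.$$

Given $T=t$, it is uniform and $r_t(W_t)=R_t(Z)$ almost surely. Write the desired curve as $\eta_t\overline\theta_t+(1-\eta_t)\underline\theta_t$ with measurable $\eta_t\in[0,1]$. Set $Y_t=q_t(W_t)$ if $V'<\eta_t$, and $Y_t=q_t(1-W_t)$ otherwise. The counterfactuals have the form in Equation 3, so Assumption 1 holds. Their diagonal is $P_t$, and Equation 9 returns the desired curve. ∎

## B NECESSITY IN THEOREM 1

Let $H$ be canonical for a model $K$. We use only Bernoulli outcomes, that is, the identity

$$\mathcal E_K=\{Hk:0\le k\le1\}.\tag{11}$$

We first lift smooth functions linearly to the confounder's space. A constraint that can bind by itself turns out to respect squares under this lift. Two different constraints cannot both do so, and that forces the shape of $K$.

Since $H_\tau\le\Gamma H_0$, there are densities $h_\tau=\mathrm dH_\tau/\mathrm dH_0$ with values in $[0,\Gamma]$ and $h_0=1$. Let $\mathcal S$ be the σ-field generated by the $h_\tau$ with rational $\tau$. Functions of the confounder are identified when they agree $H_0$-almost surely.

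**Lemma 6** (Lifting). *Every $f\in C^2[0,1]$ equals $Hk_f$ for a unique bounded $\mathcal S$-measurable $k_f$. The map $f\mapsto k_f$ is linear, $k_1=1$, and $k_f\ge0$ when $f\in\mathcal C_K$.*

*Proof.* Replacing $k$ by $\mathbb E_{H_0}[k|\mathcal S]$ preserves $Hk$ at rational $\tau$, hence everywhere by continuity. So Equation 11 holds with $\mathcal S$-measurable $k$. As $K^\circ$ is compact, $\frac12+\epsilon f\in\mathcal E_K$ for small $\epsilon>0$, which gives existence. If $f\in\mathcal C_K$, then also $\epsilon f\in\mathcal E_K$ for small $\epsilon$, which gives a nonnegative lift. It remains to prove uniqueness, from which linearity follows.

Let $k$ be $\mathcal S$-measurable with $|k|\le1$ and $Hk=0$. Take a finite combination $v=\sum_ic_ih_{\tau_i}$ with rational $\tau_i$, and put $f_\pm=H\big((1\pm k)1_{v>0}\big)$. Then $1-f_\pm=H\big((1\pm k)1_{v\le0}\big)$, so $f_\pm\in\mathcal E_K$. By Equation 11, $f_\pm=Hk_\pm$ with $0\le k_\pm\le1$. Therefore

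$$\int(1\pm k)\,v_+\,\mathrm dH_0=\sum_ic_if_\pm(\tau_i)=\int k_\pm v\,\mathrm dH_0\le\int v_+\,\mathrm dH_0,$$

and $\int kv_+\,\mathrm dH_0=0$.

Because $h_0=1$, the same holds with $(v-y)_+$ for every real $y$. Differentiating twice in $y$, as distributions, shows that the image of the signed measure $kH_0$ under $v$ is zero. By Fourier uniqueness, so is its image under every vector $(h_{\tau_1},\dots,h_{\tau_n})$. These vectors generate $\mathcal S$, so $k=0$. ∎

Call $L\in K^\circ$ *exposed at* $s\in(0,1)$ if some $e\in C^2[0,1]$ satisfies $L'e(\tau)\ge0$ for all $(L',\tau)\in K^\circ\times[0,1]$, with equality exactly at $(L,s)$.

**Lemma 7** (One Constraint at a Time). *If $L_1$ and $L_2$ are both exposed at every point of a nonempty open interval $J$, then $L_1=L_2$.*

*Proof.* We begin with the peaking argument of Korovkin [1960]. Fix $f\in C^2[0,1]$ and put $u=H(k_f^2)$. Let $e$ expose $L$ at $s$, and put $y=Lf(s)$. For every $\epsilon>0$, compactness gives an $N$ with

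$$|L'f(\tau)-y|\le\epsilon+NL'e(\tau)\quad\text{on }K^\circ\times[0,1].$$

Every $L'$ fixes constants, so $\epsilon+Ne\pm(f-y)\in\mathcal C_K$. Lemma 6 gives $|k_f-y|\le\epsilon+Nk_e$. Hence

$$|k_f^2-y^2|\le C(\epsilon+Nk_e),\qquad C\triangleq\|k_f\|_\infty+|y|.$$

The map $k\mapsto L(Hk)$ is positive and fixes constants, so it takes values in $L^\infty(0,1)$. Applying it yields $|Lu-y^2|\le C(\epsilon+NLe)$ almost everywhere. The function $Le$ is continuous and vanishes at $s$, and $\epsilon$ is arbitrary. Thus $Lu$ has essential limit $(Lf(s))^2$ at $s$. By Lebesgue differentiation,

$$L_iu=(L_if)^2\quad\text{a.e. on }J,\qquad i=1,2.$$

The function $u$ is the same for both $i$, and operators with constant coefficients commute on distributions. Hence $L_2[(L_1f)^2]=L_1[(L_2f)^2]$ on $J$.

Take $f(\tau)=\exp(\zeta\tau)$ and write $\hat L_i(\zeta)=1-\alpha_i\zeta-\beta_i\zeta^2$. We obtain

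$$\hat L_2(2\zeta)\,\hat L_1(\zeta)^2=\hat L_1(2\zeta)\,\hat L_2(\zeta)^2\quad\text{for all real }\zeta.$$

So the rational function $S=\hat L_1/\hat L_2$ satisfies $S(2\zeta)=S(\zeta)^2$. Squaring doubles the degree of a rational map, while rescaling the argument preserves it. Therefore $S$ is constant, and $S(0)=1$. ∎

**The geometry.** The interior of $K$ is $\{-b<\gamma<a,\ \underline\kappa(\gamma)<\kappa<\overline\kappa(\gamma)\}$ for some $0<a,b\le\ell$. The *roof* $\overline\kappa$ is concave and the *floor* $\underline\kappa$ is convex. Each is finite throughout $(-b,a)$ or infinite throughout. We identify a supporting line $\alpha\gamma+\beta\kappa=1$ with its operator.

A *path* is a function $\gamma\in C^1[0,1]$, and its *trace* is $(\gamma,\dot\gamma+\gamma^2)$. Call the path *interior* if its trace stays in the interior of $K$. For $e=\exp\int_0^\tau\gamma$ we have $Le/e=1-\alpha\gamma-\beta(\dot\gamma+\gamma^2)$. So if a trace is interior except at time $s$, when it meets a boundary point with a unique supporting line, then that line is exposed at $s$.

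**Lemma 8** (Exposing the Boundary).

1. *Suppose that the roof or floor is finite and differentiable at $\gamma_0$, and some interior path has $\gamma(s)=\gamma_0$. Then the tangent there is exposed at $s$.*
2. *If $(a,a^2)$ or $(-b,b^2)$ lies in the relative interior of a vertical edge of $K$, then that edge is exposed at every $s$.*

*Proof.* For the roof, the slack $\eta=\overline\kappa(\gamma)-\gamma^2-\dot\gamma$ is continuous and positive. Solve

$$\dot\gamma_N=\overline\kappa(\gamma_N)-\gamma_N^2-\min\{\eta(\tau),N|\tau-s|\},\qquad\gamma_N(s)=\gamma_0.$$

The roof is locally Lipschitz, and the minimum tends to $\eta$ in $L^1$. By Gronwall's inequality, $\gamma_N$ exists on $[0,1]$ for large $N$ and converges uniformly to $\gamma$. Its trace touches the roof at time $s$ and is otherwise strictly below it. The height of the trace is at least $\overline\kappa(\gamma_N)-\eta$, which exceeds $\underline\kappa(\gamma_N)$ for large $N$. The floor is handled in the same way, with the slack added.

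For the second claim use the path $a-\epsilon(\tau-s)^2$. Its trace equals $(a,a^2)$ at time $s$. For small $\epsilon$ it otherwise lies in the open triangle spanned by the origin and a segment of the edge around $(a,a^2)$. The other edge uses $-b+\epsilon(\tau-s)^2$. ∎

**Completing the proof.** Choose $\epsilon_0>0$ such that constant paths with $|\gamma|\le\epsilon_0$ are interior. A finite concave or convex function is differentiable almost everywhere. By Lemma 8, a finite roof or floor therefore has a tangent that is exposed at every $s$.

If both are finite, their two tangents contradict Lemma 7. If neither is finite, then $K$ is a strip, and its two edges contradict Lemma 7. So exactly one is finite. We show that it is affine.

Suppose it is the roof, and take $0<\gamma_0<\gamma_1<a$. For large $N$ we have $\gamma^2-N\gamma<\overline\kappa(\gamma)$ on $[0,\gamma_1]$. The path $\gamma_0e^{-N(\tau-s)}$ has trace $(\gamma,\gamma^2-N\gamma)$, and it stays below $\gamma_1$ when $s$ is small. It is therefore interior for all small $s>0$.

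Together with the constant paths, this shows that the tangents at any two differentiability points in $(-\epsilon_0,a)$ are exposed on a common interval $(0,s_0)$. By Lemma 7 they coincide, so the roof is affine on $(-\epsilon_0,a)$. Reflecting $\tau\mapsto1-\tau$ negates $\gamma$, preserves $\kappa$, and gives the same on $(-b,\epsilon_0)$. For a floor, use $\gamma_0e^{N(\tau-s)}$ with $s$ near $1$.

Thus $K$ is the part of the strip $-b\le\gamma\le a$ on one side of a line $\kappa=c+d\gamma$. That line is exposed at every $s$. By Lemmas 7 and 8, neither $(a,a^2)$ nor $(-b,b^2)$ lies in the relative interior of a vertical edge.

If the line were a floor, this would mean $c+da\ge a^2$ and $c-db\ge b^2$. Then $c>0$, which puts the origin outside $K$. So the line is a roof, with $c>0$, $c+da\le a^2$ and $c-db\le b^2$. This is Equation 4. ∎

## C DETAILS ON PROPOSITIONS 4 AND 5

Return to the kernel $H$ of Equation 7. Fix $t$ and write $f(\tau)=\mathbb E[Y_t|T=\tau]=Hk(\tau)$, where $k(z)=\mathbb E[Y_t|Z=z]\in[0,1]$. Equation 6 gives

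$$f''=\ell^2(f-k)\quad\text{a.e.}\tag{12}$$

**Proof of Proposition 4.** Since $|f''|\le\ell^2$ and $\theta_t=\mathbb Ef(T)$,

$$|\theta_t-\mu_t-f'(t)(\bar t-t)|\le\tfrac12\ell^2\,\mathbb E[(T-t)^2].$$

Differentiating the kernel gives $f'(t)=\ell\,\mathbb E[Y\operatorname{sgn}(Z-t)\,|\,T=t]$. The sign is a fair coin under $H_t$, so $f'(t)$ ranges over exactly $[-\ell D_t,\ell D_t]$ as the coupling varies. This proves the first claim.

Now let $t=\bar t$. The weight $R_t$ has mean one under $H_t$, so

$$\theta_t-\mu_t=\mathbb E[(Y-y_-)(R_t(Z)-1)\,|\,T=t]\le(\mu_t-y_-)(\max R_t-1).\tag{13}$$

Symmetrically, $\mu_t-\theta_t\le(y_+-\mu_t)(\max R_t-1)$. The maximum occurs at $z=0$ or $z=1$, where $R_t=\mathbb Ee^{\mp\ell(T-\bar t)}$. Both values are at most $e^{\ell^2/8}$ by Hoeffding's lemma, and both equal $1+\frac12\ell^2\mathrm{Var}(T)+O(\ell^3)$. This gives the width bound and the upper half of the limit.

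For the lower half, the event $\{0<Z<1\}$ has $H_t$-mass at most $\ell/2$. Couple it with the lowest outcomes. On that event $|R_t-1|\le\Gamma-1$ and $Y-y_-\le q_t(\ell/2)-y_-\to0$, so it contributes $o(\ell^2)$ to Equation 13. Its complement contributes $\frac12\ell^2\mathrm{Var}(T)(\mu_t-y_-)+o(\ell^2)$. The other endpoint is symmetric. ∎

**Proof of Proposition 5.** Write $\theta=\theta_t$. The anchor gives $f(0)=\theta$. Solving Equation 12 by variation of constants,

$$f(\tau)-\theta=B\sinh(\ell\tau)-\ell\int_0^1\sinh(\ell(\tau-z)_+)\,(k(z)-\theta)\,\mathrm dz.\tag{14}$$

The condition $\mathbb Ef(T)=\theta$ is equivalent to $B=\ell\int_0^1A(z)(k(z)-\theta)\,\mathrm dz$. Evaluating at $\tau=t$ gives

$$\theta-\mu_t=\int_0^1\rho_t(z)\,(\theta-k(z))\,\mathrm dz.\tag{15}$$

As $k$ ranges over $[0,1]$-valued functions, the right side ranges over exactly the interval in Equation 10.

Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh(\ell(\tau-z)_+)\le(1-z)\sinh(\ell\tau)$ for $\tau\in[0,1]$. So $\rho_t(z)$ is a difference of two numbers in $[0,\ell(1-z)\sinh(\ell t)]$. Hence $\rho^++\rho^-\le\frac12\ell\sinh(\ell t)$, which proves the uniform bound.

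Conversely, let $\theta\in[\Gamma-1,2-\Gamma]$ satisfy Equation 10. Choose $k:(0,1)\to[0,1]$ satisfying Equation 15, and define $B$ and $f$ as above. Then $f(0)=\mathbb Ef(T)=\theta$ and $f(t)=\mu_t$. By Equation 6, $f=Hk$ once we set

$$k(0)=\theta-B,\qquad k(1)=\theta+\ell\int_0^1\big(e^\ell A(z)-e^{\ell(1-z)}\big)(k(z)-\theta)\,\mathrm dz.$$

Since $\sinh(\ell(\tau-z)_+)\le e^{-\ell z}\sinh(\ell\tau)$, we have $0\le A(z)\le e^{-\ell z}$. Both end values are therefore within $\ell\int_0^1e^{\ell(1-z)}\mathrm dz=\Gamma-1$ of $\theta$, so they lie in $[0,1]$. Drawing $Y_t\sim\mathrm{Bernoulli}(k(Z))$ satisfies both assumptions, matches $P_t$, and has mean $\theta$. At other doses $t'$ one may take $Q^{t'}_\tau=P_{t'}$. ∎
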